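# Universal Bayesian Measures with Sharp Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure $\nu$ is a universal Bayesian measure if the redundancy $R_n=\log\frac{d\mu^n}{d\nu^n}(X^n)$ is almost surely $o(n)$ for every source $\mu$ under consideration. We replace $o(n)$ by an explicit and optimal quantity. Let $\delta_k$ be the divergence gained at the $k$-th refinement of a histogram sequence, and put
$$W_n=\sum_{k\ge0}2^{k-1}\log\Big(1+\frac{n\delta_k}{2^{k-1}}\Big).$$
One measure has expected redundancy $O(W_n+\log\log n)$ for every stationary source, when the refinements increase both resolution and memory. For memoryless sources the bound improves to $(1+o(1))W_n$. The density need not be smooth, bounded, or bounded away from zero. Conversely, for every summable sequence $(\delta_k)$ with infinitely many positive terms, no measure can improve the constant $1$, in expectation or almost surely.

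**keywords:** universal coding, Bayesian measure, histogram sequence, redundancy, stationary source

## 1 Introduction

Suppose that we must choose among several models for observations $X^n=(X_1,\dots,X_n)$ by comparing description lengths. The source $\mu$ is unknown, so each length is computed from measures $\nu^n$ of total mass at most one. It then differs from the ideal length by the *redundancy*
$$R_n:=\log\frac{d\mu^n}{d\nu^n}(X^n).$$
The size of $R_n$ limits the accuracy of the comparison.

Suzuki [1] calls $\nu$ a *universal Bayesian measure* if $R_n/n\to0$ almost surely. Building on Ryabko's weighting of histograms [2], he constructs such measures for independent and identically distributed (i.i.d.) sources having a density with respect to a reference measure $\eta$. The variables may be discrete, continuous, or mixed. His Theorems 2 and 3 are stated for every density, but some restriction is necessary (Example 3 below). Dębowski [3] proved universality for all stationary ergodic sources of finite divergence rate from a finite reference measure.

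These theorems do not say how large $R_n$ is. Rissanen, Speed and Yu [4] and Yu and Speed [5] found the order $n^{1/3}$ for densities with a bounded derivative, and Yang and Barron [6] obtained minimax orders from metric entropy. Sharp constants are known for estimation and prediction in Gaussian sequence models [7, 8, 9], and for certain envelope classes on the integers [10]. We know of no sharp bound that covers all sources of finite divergence.

This paper has three aims:

1. to bound the redundancy by a constant times $W_n$, up to an $O(\log\log n)$ term, for every stationary source and every $n$;
2. to reduce the constant to $1$ for i.i.d. sources, with no regularity assumption; and
3. to show that the constant $1$ is optimal, however quickly, slowly, or irregularly $(\delta_k)$ decays.

We have $W_n=o(n)$ exactly when the divergence rate is finite, so the bounds apply throughout the range of [3].

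Several ingredients are borrowed. The first construction is a two-part code analyzed as in Barron and Cover [11]. The second uses Shtarkov's normalized maximum likelihood [12] with a luckiness function [13]. It adapts one parameter per level, as in the blockwise method of Efromovich and Pinsker [14]. The converse combines a nearly Gaussian prior, as in [7], with the "almost every source" viewpoint of [15, 16].

Section 2 defines $W_n$ and collects basic facts. Sections 3, 4 and 5 treat the three aims as Theorems 1, 2 and 3, and Section 6 discusses consequences and limitations. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

## 2 Preliminaries

### 2.1 The profile of a source

Let $B$ be a standard Borel space with a probability measure $\eta$. A $\sigma$-finite reference measure can be replaced by an equivalent probability measure without changing $R_n$.

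A *histogram sequence* consists of partitions $B_k$ that together generate the Borel sets. The cells of $B_k$ are indexed by binary words $v$ of length $k$, with $B_0=\{B\}$, and $v$ is the disjoint union of $v0$ and $v1$. Empty cells are allowed, so the sequence in [1, Section 4] is an example. Each point of $B$ thus has a sequence of binary digits.

Let $\mu$ be a stationary source whose marginal is absolutely continuous with respect to $\eta$. Its *divergence rate* is
$$D(\mu):=E\,D\big(P(X_0\in\cdot\mid X_{-1},X_{-2},\dots)\,\big\|\,\eta\big).$$
The chain rule and convexity give $D(\mu^n\|\eta^n)\le nD(\mu)$. If $\mu$ is ergodic and $D(\mu)<\infty$, Barron's theorem [17] states that
$$\frac1n\log\frac{d\mu^n}{d\eta^n}(X^n)\to D(\mu)\quad\text{almost surely.}\tag{1}$$

For $i\ge0$ and $k\ge1$, the *site* $(i,k)$ denotes digit $k$ of $X_{-i}$. A *window* is a finite set of sites that contains, together with $(i,k)$, every $(i',k')$ with $i'\le i$ and $k'\le k$. Fix a *chain* of windows $A_0\subset A_1\subset\cdots$ with $|A_j|=j$.

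Write the digits in $A_j$ as $(x,c)$, where $x$ consists of those of $X_0$ and $c$ of those of the past. Thus $x$ is a cell. Let $P_j$ be the law of $(x,c)$, and set
$$D_j:=E\log\frac{P_j(x|c)}{\eta(x)},\qquad \delta_j:=D_{j+1}-D_j .$$
The number $D_j$ is the divergence, restricted to the window, between the source and the source with $X_0$ redrawn independently from $\eta$. Hence $\delta_j\ge0$. We call $(\delta_j)$ the *profile* of $\mu$, and call the chain *sufficient* for $\mu$ if $\sum_j\delta_j=D(\mu)$.

**Example 1.** Divergence is continuous along increasing $\sigma$-fields. Therefore a chain that exhausts all sites is sufficient for every stationary source.

For an i.i.d. source with density $f=d\mu/d\eta$, the chain $A_k=\{(0,1),\dots,(0,k)\}$ is sufficient. With the histogram $f_k:=\mu(v)/\eta(v)$ on $v\in B_k$, its profile is $\delta_k=E\log(f_{k+1}/f_k)$.

For real $t\ge0$ define
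$$L_k(t):=\log\Big(1+\frac{t\delta_k}{2^{k-1}}\Big),\qquad W_t:=\sum_{k\ge0}2^{k-1}L_k(t).$$
By concavity, $W_{at}\le aW_t$ for $a\ge1$. If $\sum\delta_k<\infty$, then $W_t\le t\sum\delta_k$, and $W_t/t\to0$ by dominated convergence. Otherwise $W_t=\infty$ for $t>0$, because
$$\log(1+y)\ge\tfrac12\min(y,1),\qquad y\ge0.\tag{2}$$

**Example 2.** Let $\delta_k=a2^{-2sk}$ with $a,s>0$, and put $y=(2an)^{1/(2s+1)}$. Extending the sum to all integers $k$ gives $W_n=y\,\Phi_s(\log_2y)+O(\log n)$. Here $\Phi_s$ has period one and mean
$$\frac1{2\log2}\int_0^\infty\log(1+w^{-2s-1})\,dw=\frac{\pi}{2(\log2)\sin\frac{\pi}{2s+1}}.$$
If instead $\delta_k\sim k^{-1-s}$, then $W_n\sim n/(s(\log_2n)^s)$.

### 2.2 Can one measure serve every density?

We use two standard consequences of Markov's inequality.

**Lemma 1.**

(a) Let $\Pi$ be a prior on a measurable family of sources with $\mu_\theta^n\ll\eta^n$. Suppose that $\int e^{\Psi_n(\theta,x^n)}d\Pi(\theta)\le1$ for all $n$ and $x^n$. Fix any $(\nu^n)$ of mass at most one. Then, for $\Pi$-almost every $\theta$, almost surely $R_n\ge\Psi_n-2\log n$ for all large $n$.

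(b) Let $P\ll Q$ have images $P',Q'$ under a measurable map $\varphi$. Then $D(P'\|Q')\le D(P\|Q)$, and
$$P\Big(\log\frac{dP'}{dQ'}\circ\varphi>\log\frac{dP}{dQ}+s\Big)\le e^{-s}.$$

*Proof.* In (a), Fubini's theorem gives $Ee^{\Psi_n-R_n}\le1$ under the joint law of $(\theta,X^n)$. Apply Markov's inequality and the Borel–Cantelli lemma. In (b), the first claim is the data processing inequality. The second holds because the ratio of the two derivatives has $P$-mean at most one. ∎

In particular, every source satisfies $Ee^{-R_n}\le1$. Hence $\liminf R_n/n\ge0$ almost surely, and $E\max(-R_n,0)\le1$.

**Example 3.** This example follows the known impossibility arguments for countable alphabets [18, 19]. Let $\eta$ be Lebesgue measure on $[0,1)$. For each $j\ge1$, cut $I_j=[2^{-j},2^{1-j})$ into $2^{8^j}$ equal pieces. Choose one at random, and spread mass $2^{-j}$ uniformly over it.

For $4^j\le n<4^{j+1}$, put $\Psi_n=0$ if no observation lies in $I_j$. Otherwise put $\Psi_n=8^j\log2$ if the first such observation lies in the chosen piece, and $\Psi_n=-\infty$ if not. The first $4^j$ observations miss $I_j$ with probability at most $e^{-2^j}$. By Lemma 1(a), every $\nu$ has $R_n/n\to\infty$ for almost all of these densities.

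The proof of Theorem 2 in [1] passes from pointwise convergence $f_k\to f$ to $D(f\|f_k)\to0$. For a probability measure $\eta$, this step is valid exactly when $D(\mu)<\infty$.

## 3 A bound for every stationary source

The idea is to describe $P_1,P_2,\dots$ successively. Stationarity and the shape of the windows allow $P_{j+1}$ to be predicted from $P_j$ with error exactly $\delta_j$.

Let $y$ be the digit at the site added to $A_j$. Given a law $Q$ of the digits in $A_j$, define a law $\mathcal E_jQ$ of the digits in $A_{j+1}$ as follows. Undefined conditional probabilities are taken to be uniform.

- If $y$ is a digit of $X_0$, put $\mathcal E_jQ(x,c,y):=Q(x,c)\,\eta(xy)/\eta(x)$.
- Otherwise, move the sites of $(c,y)$ by $(i,k)\mapsto(i-1,k)$. The moved sites lie in $A_j$, because $A_{j+1}$ is a window in which the new site is maximal. Let $Q'$ be the marginal of $Q$ on these sites, and put $\mathcal E_jQ(x,c,y):=Q(x|c)\,Q'(c,y)$.

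In the first case, $D(P_{j+1}\|\mathcal E_jQ)=\delta_j+D(P_j\|Q)$. In the second, $P_j'$ is the true law of $(c,y)$ by stationarity, so
$$D(P_{j+1}\|\mathcal E_jQ)=\delta_j+E\log\frac{P_j(x|c)}{Q(x|c)}+D(P_j'\|Q').$$
Thus in both cases
$$D(P_{j+1}\|\mathcal E_jQ)\le\delta_j+2D(P_j\|Q).\tag{3}$$

We correct the prediction by an integer vector.

**Lemma 2.** Let $P,S$ be laws on $m$ points, and let $N\ge1$. There is $z\in\mathbb Z^m$ such that the law $Q\propto(\sqrt{NS}+z)^2$ satisfies
$$ND(P\|Q)\le2m,\qquad \|z\|^2\le2ND(P\|S)+2m.$$

(The proof is in Appendix A.)

Take $N=2^r$ with $r\ge0$, an integer $J\ge0$, and vectors $z_j\in\mathbb Z^{2^j}$ for $1\le j\le J$. Starting from the trivial law $Q_0$, define
$$Q_{j+1}\propto\big(\sqrt{N\mathcal E_jQ_j}+z_{j+1}\big)^2,$$
using the uniform law if this vector vanishes.

These data specify a Markov source $q$. At each time after $J$, it draws a cell $x$ from $Q_J(x|c)$ and then a point from $\eta(\cdot|x)$, or from $\eta$ if $\eta(x)=0$. At the first $J$ times, it draws the word $x$ uniformly instead. Give $q$ the weight
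$$\frac{2^{-J-1}}{(r+1)(r+2)}\prod_{j=1}^J\prod_a\frac1{4(1+z_j(a)^2)}.$$
The weights sum to at most one, since $\sum_{z\in\mathbb Z}(1+z^2)^{-1}<4$. Let $\nu_1$ be the resulting mixture, with the remaining weight placed on $\eta^\infty$.

**Theorem 1.** For every stationary source for which the chain is sufficient, and every $n\ge1$, the measure $\nu_1$ satisfies
$$ER_n\le122\,W_n+2\log(3+\log_2n)+1.$$
If the source is also ergodic and $D(\mu)<\infty$, then $R_n/n\to0$ almost surely.

*Proof.* We may assume $D(\mu)<\infty$. Choose $N=2^r\in[n,2n)$ and write $L_j=L_j(N)$. Let $J$ be the least nonnegative integer such that $N\delta_j\le2^{j-1}$ for all $j\ge J$.

Choose $z_1,\dots,z_J$ successively by Lemma 2. Then $ND(P_j\|Q_j)\le2^{j+1}$, and (3) gives $\|z_{j+1}\|^2\le2N\delta_j+12\cdot2^j$. By Jensen's inequality,
$$\sum_a\log\big(4(1+z_{j+1}(a)^2)\big)\le2^{j+1}(\log28+L_j).\tag{4}$$

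At a time after $J$, the expected logarithm of the conditional density of $q$ is at least $D_J-D(P_J\|Q_J)$. At an earlier time it is at least $D_J-J\log2$, because $D_J\le E\log(1/\eta(x))$. Therefore
$$D(\mu^n\|q^n)\le N\sum_{j\ge J}\delta_j+ND(P_J\|Q_J)+J^2\log2.\tag{5}$$
By (2), the first term is at most $2\sum_{j\ge J}2^{j-1}L_j$.

The mixture $\nu_1$ dominates $q$ times its weight. So (4) and (5) give
$$ER_n\le4W_N+\mathbf 1_{J\ge1}\big\{2^{J+1}(1+\log28)+(J^2+J)\log2\big\}+\log2+2\log(r+2).$$
The expression in braces is at most $9.71\cdot2^J$. If $J\ge1$, then $L_{J-1}>\log2$, so $2^J\le4W_N/\log2$. The first two terms thus total at most $61W_N\le122W_n$, which proves the bound.

For any $J$ and $N$, the same choice of vectors gives a component whose expected log conditional density is at least $D_J-2^{J+1}/N$ after time $J$. This can be made arbitrarily close to $D(\mu)$. For an ergodic source, the ergodic theorem then gives
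$$\liminf_n\frac1n\log\frac{d\nu_1^n}{d\eta^n}(X^n)\ge D(\mu)\quad\text{almost surely.}$$
Together with (1) and Lemma 1, this proves the last claim. ∎

## 4 The sharp constant for memoryless sources

From now on the source is i.i.d. with density $f$, and the profile is the one in Example 1. We take the histogram sequence to be *balanced*, meaning that $\eta(v)=2^{-k}$ for $v\in B_k$. Example 4 reduces an arbitrary $\eta$ to this case.

Let $\kappa(b,b')$ be the divergence between the laws on $\{-1,1\}$ with means $b$ and $b'$, and let $\kappa(b):=\kappa(b,0)$. Pinsker's inequality and the power series of $\kappa$ give
$$\kappa(b,b')\ge\tfrac12(b-b')^2,\qquad \kappa(b)\le\min\{\log2,\ \tfrac12b^2(1+b^2)\}.$$
Put $b_v:=(\mu(v1)-\mu(v0))/\mu(v)$, or zero if $\mu(v)=0$. Then $\delta_k=\sum_{v\in B_k}\mu(v)\kappa(b_v)$.

For a sample of size $N$, let $N_v$ be the count in cell $v$, and let $\hat b_v:=(N_{v1}-N_{v0})/N_v$, or zero if $N_v=0$. For $0\le\beta<1$ put $Z_r(\beta):=Ee^{\beta r\kappa(\hat b)}$, where $\hat b$ is the average of $r$ fair signs, and put $Z_0:=1$.

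**Lemma 3.** We have $1\le Z_r(\beta)\le6(1-\beta)^{-1/2}$. As $r\to\infty$, $Z_r(\beta)\to(1-\beta)^{-1/2}$ uniformly on compact subsets of $[0,1)$.

(The proof is in Appendix B.)

Let $\mathbf i=(i_k)$ be a finitely supported sequence of nonnegative integers. Set $u_k:=i_k/(k+1)$ and $\beta_k:=1-e^{-u_k}$, and define
$$g_{N,\mathbf i}:=\prod_k\prod_{v\in B_k}\frac{\exp\{\beta_kN_v\kappa(\hat b_v)\}}{Z_{N_v}(\beta_k)}.$$
Under $\eta^N$, the factor for level $k$ has conditional mean one given the first $k$ digits of the sample. Hence $g_{N,\mathbf i}$ is a probability density.

Let $g_N:=\sum_{\mathbf i}w(\mathbf i)g_{N,\mathbf i}$, where $w(\mathbf i):=\prod_kw_k(i_k)$ and
$$w_k(0):=1-2^{-k-1},\qquad w_k(i):=\frac{2^{-k-1}}{i(i+1)}\quad(i\ge1).$$
Extend $g_N$ to infinite sequences by independent draws from $\eta$. Finally, let $\nu_2$ mix these processes over the horizons $N=\lfloor e^{\sqrt l}\rfloor$, $l\ge0$, with weights $1/((l+1)(l+2))$.

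**Theorem 2.** For every i.i.d. source with $0<D(\mu)<\infty$, the measure $\nu_2$ satisfies
$$\limsup_{n\to\infty}\frac{ER_n}{W_n}\le1.$$
Moreover, let $M_n:=\max_{i\le n}\log^+f(X_i)$. For each $\varepsilon>0$ there is a constant $C$ such that, almost surely for all large $n$,
$$R_n\le(1+\varepsilon)W_n+C(M_{2n}+\log n)\log\log n.$$

If $\int f^{1+a}d\eta<\infty$ for some $a>0$, the last term is almost surely $O(\log n\log\log n)$.

*Proof.* Fix $\varepsilon\in(0,1)$ and put $\alpha:=\varepsilon^2/48$. We first study
$$R_N^*:=\sum_{i\le N}\log f(X_i)-\log g_N(X^N).$$
Write $L_k=L_k(N)$ and $W=W_N$. Some $\delta_k$ is positive, so $W$ grows at least logarithmically in $N$.

Call level $k$ *active* if $L_k\ge\varepsilon$, and *critical* if $\varepsilon\le L_k\le1/\varepsilon$. For fixed $k$, either $L_k=0$ for all $N$ or $L_k\to\infty$. Thus all critical levels are arbitrarily large when $N$ is large. There are $O(\log N)$ active levels, and
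$$\sum_{k\text{ active}}2^k\le\frac{2W}\varepsilon,\qquad \sum_{k\text{ active}}2^{k/2}\le4\sqrt{\frac{2W}\varepsilon}.\tag{6}$$
Choose $i_k=\lfloor(k+1)L_k\rfloor$ at active levels and $i_k=0$ elsewhere.

*Step 1: decomposition.* Put $\Delta_k:=\log(f_{k+1}/f_k)$ and $Y:=\log f-\sum_k\beta_k\Delta_k$, so that $EY=\sum_k(1-\beta_k)\delta_k$. With $V_v:=N_v\kappa(\hat b_v,b_v)$, we have almost surely, for $v\in B_k$,
$$N_v\kappa(\hat b_v)=\sum_{i:X_i\in v}\Delta_k(X_i)+V_v.$$
Define
$$\xi_v:=\log Z_{N_v}(\beta_k)-\frac{u_k}2+\beta_k\Big(\frac12-\min(V_v,1/\alpha)\Big).$$
By Lemma 3, $\xi_v\le3$. Also $\xi_v\le0$ when $N_v=0$, since $\beta_k\le u_k$. From $g_N\ge w(\mathbf i)g_{N,\mathbf i}$ we obtain
$$\begin{aligned}R_N^*\le{}&-\log w(\mathbf i)+\Big\{NEY+\sum_k2^{k-1}(u_k-\beta_k)\Big\}\\&+\sum_{i\le N}\big(Y(X_i)-EY\big)+\sum_{k\text{ active}}\ \sum_{v\in B_k}\xi_v.\end{aligned}\tag{7}$$

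*Step 2: deterministic terms.* An inactive level contributes $N\delta_k\le(1+\varepsilon)2^{k-1}L_k$ to the braces. An active level contributes
$$2^{k-1}(L_k+e^x-1-x),\qquad x:=L_k-u_k\in\big[0,\tfrac1{k+1}\big].$$
For large $N$, we have $e^x-1-x\le(k+1)^{-2}\le\varepsilon L_k$ at all active levels. The braces are therefore at most $(1+\varepsilon)W$.

Next,
$$-\log w(\mathbf i)\le2+\sum_{k\text{ active}}\big\{(k+1)\log2+2\log(1+(k+1)L_k)\big\}.$$
Each summand is at most $(k+1)(2+1/\varepsilon)L_k$. Beyond a level depending only on $\varepsilon$, this is at most $\varepsilon2^{k-1}L_k$. The earlier summands total $O(\log\log N)$. Hence $-\log w(\mathbf i)\le(\varepsilon+o(1))W$.

At a level with $L_k>1/\varepsilon$, we have $\sum_v\xi_v\le3\cdot2^k\le6\varepsilon2^{k-1}L_k$. Such levels contribute at most $6\varepsilon W$ to (7).

*Step 3: critical levels.* We claim that, for large $N$,
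$$\sum_{k\text{ critical}}\ \sum_{v\in B_k}E\xi_v\le\varepsilon W.\tag{8}$$

Given $N_v=r\ge1$, the variable $\zeta:=\sqrt r(\hat b_v-b_v)$ has $E\zeta^2=1-b_v^2$ and $E\zeta^4\le3$. Also $V_v\ge\zeta^2/2$. Since $\min(x,1/\alpha)\ge x-\alpha x^2/4$,
$$E[\min(V_v,1/\alpha)\mid N_v=r]\ge\tfrac12-\kappa(b_v)-\alpha.$$
By Lemma 3 there is $r_0$, depending only on $\varepsilon$, such that $\log Z_r(\beta_k)\le u_k/2+\alpha$ for $r\ge r_0$ at every critical level. Consequently,
$$E\xi_v\le\min\big\{3,\ \ 3N\mu(v),\ \ 2\alpha+\kappa(b_v)+3P(N_v<r_0)\big\}.\tag{9}$$

Choose $c>0$ with $\eta(0<f\le c)<\alpha$. Choose $\sigma\in(0,1)$ so small that $24/\sqrt{\varepsilon\alpha\log(1/\sigma)}\le\varepsilon/2$. Assign each cell at a critical level to the first of the following types that applies.

(i) *$f_k\ge c$ on $v$.* Here $N\mu(v)\ge c\varepsilon/(2\delta_k)$, which tends to infinity uniformly over critical levels. So $P(N_v<r_0)\le\alpha$ for large $N$. Over these cells, $\sum\kappa(b_v)\le2^k\delta_k/c\le\alpha2^k$ for large $N$. Their contribution is at most $6\alpha2^k$.

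(ii) *$N\mu(v)\le\alpha$.* Their contribution is at most $3\alpha2^k$.

(iii) *$\eta(f>0\mid v)>\sigma$.* Martingale convergence gives $f_k\to f$ and $\eta(f>0\mid B_k)\to\mathbf 1_{f>0}$ almost everywhere. Since $f_k<c$ on these cells, the $\eta$-measure of their union has limit superior at most $\eta(0<f\le c)$. For large $N$ there are at most $\alpha2^k$ of them, contributing at most $3\alpha2^k$.

(iv) *The remaining cells.* Let $h$ be their number. They may form a fixed fraction of the level, but their mass is concentrated, which forces $W$ to be large. Put
$$\delta_j^v:=\sum_{v'\in B_j,\ v'\subset v}\frac{\mu(v')}{\mu(v)}\kappa(b_{v'})\le\log2\qquad(j\ge k).$$
The measure $\mu(\cdot|v)$ is carried by a set of $\eta(\cdot|v)$-measure at most $\sigma$. Hence
$$\sum_{j\ge k}\delta_j^v=D\big(\mu(\cdot|v)\,\|\,\eta(\cdot|v)\big)\ge\log(1/\sigma).$$
Let $x_j:=\alpha\sum_v\delta_j^v$, summed over these $h$ cells. We have $x_j\le N\delta_j$ because $N\mu(v)>\alpha$, and $x_j\le\alpha2^k\log2\le2^{j-1}$. By (2),
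$$W\ge\frac12\sum_{j\ge k}x_j\ge\frac{\alpha h}2\log(1/\sigma).$$
Since also $h\le2^k$, it follows that
$$h\le2^{k/2}\sqrt{\frac{2W}{\alpha\log(1/\sigma)}}.$$

By (6), the first three types contribute at most $24\alpha W/\varepsilon=\varepsilon W/2$ in total. By (6) and the choice of $\sigma$, the fourth contributes at most $\varepsilon W/2$. This proves (8). Taking expectations in (7) gives
$$ER_N^*\le(1+9\varepsilon+o(1))W_N.\tag{10}$$

*Step 4: fluctuations.* Let $N$ run through the horizons $\lfloor e^{\sqrt l}\rfloor$.

The estimates (9) and (8) hold with the same proof when the sample size is Poisson with mean $N$. In that case the $\xi_v$ at one critical level are independent, and their range is bounded in terms of $\varepsilon$. By Hoeffding's inequality, their sum exceeds its mean by more than $C_\varepsilon\sqrt{2^k\log N}$ with probability at most $N^{-3}$, for a suitable $C_\varepsilon$. Conditioning on sample size $N$ multiplies probabilities by at most $e\sqrt N$. So (6), (8) and Borel–Cantelli give, almost surely for large $l$,
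$$\sum_{k\text{ critical}}\ \sum_v\xi_v\le\varepsilon W+O(\sqrt{W\log N})\le2\varepsilon W+O(\log N).\tag{11}$$

For $0\le a\le1$, Jensen's inequality gives $E[e^{-a\Delta_k}\mid B_k]\le1$. Also $E[f_k/f\mid B_k]\le1$. Successive conditioning yields
$$Ee^{-Y}\le1,\qquad Ee^{Y-\log f}\le1.$$
The second inequality and Borel–Cantelli show that eventually $\max_{i\le N}Y(X_i)\le M_N+3\log N$.

The function $\phi(y):=e^{-y}-1+y$ increases on $[0,\infty)$ and satisfies $y^2\le(2+y^+)\phi(y)$. Since $E\phi(Y)\le EY$, we get $E(Y\wedge\Lambda)^2\le(2+\Lambda)EY$ for $\Lambda>0$. Put $\lambda:=\varepsilon/(2+\Lambda)$. The inequality $e^y\le1+y+y^2$, valid for $y\le1$, gives $Ee^{\lambda(Y\wedge\Lambda)}\le e^{\lambda(1+\varepsilon)EY}$. Taking $\Lambda=2^r$ with $r\ge1$, we obtain
$$P\Big(\sum_{i\le N}\big(Y(X_i)\wedge2^r\big)>(1+\varepsilon)NEY+\frac{2(2+2^r)}\varepsilon\log(lr)\Big)\le(lr)^{-2}.$$
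Almost surely, only finitely many pairs $(l,r)$ are exceptional.

Choose the least $r$ with $2^r\ge M_N+3\log N$. As $\log^+f$ is $\mu$-integrable, $M_N=o(N)$ almost surely, so $\log(lr)=O(\log\log N)$. Step 2 gives $NEY\le2W$. Hence eventually
$$\sum_{i\le N}\big(Y(X_i)-EY\big)\le2\varepsilon W+O\big((M_N+\log N)\log\log N\big).\tag{12}$$

*Step 5: arbitrary $n$.* Take $l=\lceil\log^2n\rceil$. Its horizon satisfies $n\le N\le2n$ and $N/n\to1$, so $W_N/W_n\to1$. Its mixture weight costs $O(\log\log n)=o(W_n)$. Apply Lemma 1(b) to the projection $X^N\mapsto X^n$. Then (10) gives the first claim, since $\varepsilon$ is arbitrary. With $s=2\log n$, the second claim follows from (7), Step 2, (11) and (12), after rescaling $\varepsilon$. ∎

**Example 4.** Every probability measure $\eta$ on a standard Borel space, atoms allowed, is the image of Lebesgue measure on a unit cube under a measurable map $\varphi$. For a product reference on $\mathbb R^d$, take the coordinatewise quantile function. Bisecting the coordinates of the cube in turn gives a balanced histogram sequence.

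The source with density $f\circ\varphi$ on the cube maps to $\mu$, and has the same divergence and the same $M_n$. By Lemma 1(b), the image of $\nu_2$ satisfies Theorem 2, with $W_n$ computed from $f\circ\varphi$. This covers any finite number of discrete, continuous, or mixed variables.

## 5 No measure has a smaller constant

Keep a balanced histogram sequence. Prescribe a summable nonnegative sequence $\delta=(\delta_k)$ with infinitely many positive terms, and compute $W_t$ from it. Then $W_t/\log t\to\infty$. Let $\mathcal C(\delta)$ consist of the i.i.d. sources with $\frac12\le f\le\frac32$ whose profile is termwise at most $\delta$.

We construct a random density that gives almost all cells of a level the same signal-to-noise ratio. For $k\ge1$ put
$$\rho_k:=\Big(\sum_{j\ge k}\delta_j\Big)^{1/4},\qquad \delta_k':=\frac{\delta_k}{(1+\rho_k^2)(1+1/k)}.$$
Choose $k_0\ge1$ with $\rho_{k_0}\le\frac12$ and $\sum_{k\ge k_0}3k^22^{-k}<1$. For $v\in B_k$ with $k\ge k_0$, let the $G_v$ be independent standard normal variables conditioned on $|G_v|\le1/(4\rho_k)$. Denote the probability of this condition by $p_k$, and put $s_k:=EG_v^2\le1$. Both $p_k$ and $s_k$ tend to one.

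Start with $f_{k_0}=1$. Call $v\in B_k$ *free* if $|f_k-1|\le\frac12-\rho_k$ on $v$. On the halves $v1$ and $v0$ of a free cell, set respectively
$$f_{k+1}:=f_k\pm\sqrt{2\delta_k'f_k}\,G_v.$$
Elsewhere set $f_{k+1}:=f_k$. Each increment has size at most $\rho_k/2$, so by induction
$$|f_k-1|\le\tfrac12-\tfrac12\rho_k.\tag{13}$$
The bounded martingale $(f_k)$ converges to a density $f$ with values in $[\frac12,\frac32]$.

Let $F_k$ be the set of free cells, which is determined by the earlier levels. Since $EG_v^4\le3$, Chebyshev's inequality shows that the event
$$\Big|\sum_{v\in F_k}(G_v^2-s_k)\Big|\le\frac{2^k}k\qquad\text{for all }k\ge k_0\tag{14}$$
has positive probability. Let $\Pi$ be the law of the source conditioned on (14).

**Theorem 3.** The prior $\Pi$ is carried by $\mathcal C(\delta)$. Fix any measures $(\nu^n)$ of mass at most one. Then $\Pi$-almost every source satisfies
$$\liminf_{n\to\infty}\frac{R_n}{W_n}\ge1\quad\text{almost surely},\qquad \liminf_{n\to\infty}\frac{ER_n}{W_n}\ge1.$$

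*Proof.* *Step 1: properties of the prior.* Assume (14). On a free cell, $b_v^2=2\delta_k'G_v^2/f_k\le\rho_k^2$. Hence
$$\sum_{v\in B_k}\mu(v)\kappa(b_v)\le(1+\rho_k^2)\,\delta_k'\,2^{-k}\sum_{v\in F_k}G_v^2\le\delta_k,$$
so $\mu\in\mathcal C(\delta)$.

Similarly, $\int(f_{k+1}-f_k)^2d\eta\le3\delta_k$. For $k\ge K\ge k_0$, orthogonality of the increments gives $\eta(|f_k-f_K|>\rho_K/4)\le48\rho_K^2$. Once $\rho_k\le\rho_K/4$, every cell outside this set is free, by (13). Letting $K$ grow, we conclude that
$$|F_k|\sim2^k,\qquad\sum_{v\in F_k}G_v^2\sim2^k.\tag{15}$$

*Step 2: a test function.* Fix $\varepsilon\in(0,\frac14)$. For $t>0$, use the first $\tau$ observations, where $\tau$ is an independent Poisson variable of mean $t$. For $v\in F_k$ put
$$\psi_v:=\frac{\mathbf 1_{v1}-\mathbf 1_{v0}}{\sqrt{\mu(v)}},\qquad y_v:=\frac1{\sqrt t}\sum_{i\le\tau}\psi_v(X_i),\qquad \gamma=\gamma_k:=\frac{t\delta_k'}{2^{k-1}}.$$
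Given the source, $y_v=\sqrt\gamma\,G_v+e_v$, where $Ee_v=0$ and $Ee_v^2=1$. Define
$$\Psi_v:=\begin{cases}\frac12\log(1+\gamma)+\log p_k+\frac12G_v^2-\dfrac{\big((1+\gamma)G_v-\sqrt\gamma\,y_v\big)^2}{2(1+\gamma)},&\gamma\ge\varepsilon,\\[3mm] \sqrt\gamma\,G_vy_v-\frac12\gamma y_v^2,&\gamma<\varepsilon.\end{cases}$$

For fixed $y_v$, the mean of $e^{\Psi_v}$ over $G_v$ is at most one. In the first case, $e^{\Psi_v}$ times the density of $G_v$ is a normal density restricted to an interval. In the second case, use $Ee^{aG_v}\le e^{a^2/2}$.

Let $\Psi(t)$ be the sum of $\Psi_v$ over the free cells up to a finite level, chosen so that the later terms of $W_t$ total at most one. For fixed data, $y_v$ and $F_k$ depend only on the variables $G$ at levels before $k$. Integrating from the last level backwards shows that $e^{\Psi(t)}$ has mean at most one under the unconditioned prior.

*Step 3: mean and variance.* Fix the variables $G$, satisfying (14). In the two cases above, $E\Psi_v$ equals
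$$\frac12\log(1+\gamma)+\log p_k+\frac{\gamma(G_v^2-1)}{2(1+\gamma)}\qquad\text{and}\qquad\gamma\Big(1-\frac\gamma2\Big)G_v^2-\frac\gamma2.$$
By (15), for all large $k$ and uniformly in $t$,
$$\sum_{v\in F_k}E\Psi_v\ge(1-2\varepsilon)2^{k-1}\log(1+\gamma_k).$$
By concavity, $\log(1+\gamma_k)\ge(1-o(1))L_k(t)$ as $k\to\infty$, uniformly in $t$. Any fixed finite set of levels contributes a mean that is bounded below, and accounts for only $O(\log t)=o(W_t)$ of $W_t$. Therefore, for large $t$,
$$E\Psi(t)\ge(1-3\varepsilon)W_t.\tag{16}$$

Put $\bar\gamma_k:=\min(\gamma_k,1)$, so that $\sum_k2^k\bar\gamma_k\le4W_t$ by (2). Expanding the definition gives
$$\Psi(t)-E\Psi(t)=\sum_va_ve_v-\sum_vc_v(e_v^2-1),$$
where $a_v^2\le\bar\gamma_kG_v^2$ and $0\le c_v\le\bar\gamma_k$. Thus $\sum a_v^2$ and $\sum c_v^2$ are $O(W_t)$.

The $\psi_v$ are orthogonal in $L^2(\eta)$, with squared norms at most $2$. Since $f\le\frac32$,
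$$\operatorname{Var}\sum_va_ve_v=\int\Big(\sum_va_v\psi_v\Big)^2d\mu\le3\sum_va_v^2.$$
The cumulant formula for Poisson sums gives
$$\operatorname{Cov}(e_v^2,e_{v'}^2)=2\Big(\int\psi_v\psi_{v'}d\mu\Big)^2+\frac1t\int\psi_v^2\psi_{v'}^2d\mu.$$
Using $\psi_v^2\le2^{k+1}\mathbf 1_v$, we obtain
$$\begin{aligned}\operatorname{Var}\sum_vc_ve_v^2&=2\iint\Big(\sum_vc_v\psi_v(x)\psi_v(x')\Big)^2d\mu(x)d\mu(x')+\frac1t\int\Big(\sum_vc_v\psi_v^2\Big)^2d\mu\\&\le18\sum_vc_v^2+\frac{64W_t^2}t.\end{aligned}$$
As $W_t\le t\sum\delta_k$, it follows that $\operatorname{Var}\Psi(t)=O(W_t)$.

*Step 4: conclusion.* Choose $t_j$ with $W_{t_j}=(1+\varepsilon)^j$. Concavity gives $t_{j+1}\ge(1+\varepsilon)t_j$. By (16), Chebyshev's inequality and Borel–Cantelli, almost surely for large $j$,
$$\Psi(t_j)\ge(1-4\varepsilon)W_{t_j},\qquad \tau_j\le t_{j+1},$$
where $\tau_j$ is the Poisson sample size used for $t_j$.

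For $t_{j+1}\le n<t_{j+2}$, put $\Psi_n:=\Psi(t_j)$ if $\tau_j\le n$, and $\Psi_n:=0$ otherwise. Apply Lemma 1(a) with the unconditioned prior, conditionally on $(\tau_j)$. On the event (14), almost surely for large $n$,
$$R_n\ge\frac{1-4\varepsilon}{(1+\varepsilon)^2}W_n-2\log n.$$
Letting $\varepsilon\to0$ along a sequence proves the almost sure claim. Fatou's lemma and $E\max(-R_n,0)\le1$ give the claim in expectation. ∎

**Corollary.** We have
$$\inf_{\nu^n}\ \sup_{\mu\in\mathcal C(\delta)}D(\mu^n\|\nu^n)\sim W_n,$$
and $\nu_2$ attains this asymptotic value for all such $\delta$ simultaneously.

*Proof.* Theorem 3 gives the lower bound. For the upper bound, repeat Steps 1–3 and 5 of Theorem 2 with $L_k$ computed from the prescribed $\delta$. The actual profile is no larger, so the estimates remain valid. With $c=\frac12$, every cell has type (i). All thresholds on $N$ then depend only on $\delta$ and $\varepsilon$, so the bound is uniform over $\mathcal C(\delta)$. ∎

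## 6 Concluding Remarks

The average of $\nu_1$ and $\nu_2$ is a single probability measure on infinite sequences, with the guarantees of both up to an additive $\log2$. We have shown that:

1. its expected redundancy is $O(W_n+\log\log n)$ for every stationary source of finite divergence rate, with $W_n$ computed along a chain that exhausts all sites;
2. for i.i.d. sources other than $\eta$, it is at most $(1+o(1))W_n$, with $W_n$ computed from the balanced histograms; and
3. for every infinitely supported summable profile, the constant $1$ cannot be lowered.

These results also quantify the independence rule that motivated [1]. Suppose that $D(\mu_{XY}\|\eta_X\times\eta_Y)<\infty$. The statistic $\frac1n\log\frac{d\nu_{XY}^n}{d(\nu_X^n\times\nu_Y^n)}$ differs from the sample mean of the true information density by $(R_n^X+R_n^Y-R_n^{XY})/n$. Since $E|R_n|\le ER_n+2$, Theorem 2 bounds the expected size of this error in terms of the three profiles.

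The converse concerns almost every source under a prior. It cannot hold for every source, since $\nu$ may equal $\mu$. We have not determined the sharp constant for sources with memory, or the best remainder in the almost sure part of Theorem 2.

## Appendix A: Proof of Lemma 2

Put $w:=\sqrt{NP}$. Choose $z$ so that $u:=\sqrt{NS}+z$ satisfies $w\le u<w+1$ in each coordinate. Then
$$\|z\|^2\le2N\|\sqrt P-\sqrt S\|^2+2m\le2ND(P\|S)+2m.$$
Since $\|w\|^2=N$ and $\log y\le y-1$,
$$ND(P\|Q)=\sum_aw_a^2\log\frac{w_a^2}{u_a^2}+N\log\frac{\|u\|^2}N\le\sum_a\Big(w_a^2\log\frac{w_a^2}{u_a^2}+u_a^2-w_a^2\Big).$$
The inequality $\log(1+y)\ge y-y^2/2$ for $y\ge0$ bounds each summand by $2(u_a-w_a)^2\le2$. The same bound is immediate when $w_a=0$. ∎

## Appendix B: Proof of Lemma 3

The lower bound is clear. Put $\tau:=1-\beta$. For $r\ge1$ we have $Z_r(\beta)=\sum_{a=0}^rc_ae^{-\tau T_a}$, where
$$c_a:=\binom ra\Big(\frac ar\Big)^a\Big(1-\frac ar\Big)^{r-a},\qquad T_a:=r\kappa\Big(\frac{2a}r-1\Big)\ge\frac{2(a-r/2)^2}r.$$
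Here $c_0=c_r=1$. For the other values of $a$, Stirling's bounds give $c_a\le(\pi\min(a,r-a))^{-1/2}$.

The terms with $|a-r/2|\le r/4$ total at most
$$\frac2{\sqrt{\pi r}}\Big(1+\sqrt{\frac{\pi r}{2\tau}}\Big)\le\frac2{\sqrt\pi}+\sqrt{\frac2\tau}.$$
The remaining terms total at most
$$2\Big(1+\sqrt{\frac r\pi}\Big)e^{-\tau r/8}\le2+\frac4{\sqrt{\pi e\tau}}.$$
The sum of these two bounds is less than $6/\sqrt\tau$.

By the central limit theorem, $r\kappa(\hat b)$ converges in law to $\chi_1^2/2$. The bound just proved, applied at a larger value of $\beta$, gives uniform integrability. Hence $Z_r(\beta)\to(1-\beta)^{-1/2}$. Each $Z_r$ is increasing in $\beta$ and the limit is continuous, so the convergence is uniform on compact sets. ∎
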